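# How Much Robustness Fits in One Sketch: A Square-Root Law for Server-Side Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated server can accelerate robust aggregation by projecting the uploads to $\mathbb R^k$, computing weights there, and applying those weights to the original vectors. We ask how accurate any rule of this form can be when the projection is independent of the uploads. There are $M$ equally weighted clients, of which at most $B=bM$ are Byzantine, with $b$ bounded away from $1/2$. The honest covariance has norm at most $\lambda$ and trace at most $\tau=r\lambda$, and both bounds are known. For $k\ge b^2r$, we show that the minimax squared error at confidence $0.9$ is, up to constant factors,

$$b\lambda\Big(1+\frac Bk\log\Big(1+\frac{\sqrt{rk}}{B}\Big)\Big).$$

For $k<b^2r$ it is $b^2\tau/k$, up to one logarithmic factor. In particular, when $B\ge r$ and $b^2r\le k\le r$, the error follows the square-root law $b\sqrt{\lambda\tau/k}$. The error $O(b\lambda)$ of an optimal unsketched aggregator requires, and is achieved with, $\Theta(B\log(1+r/B))$ rows. The lower bounds allow every projection distribution and arbitrary real weights. The upper bound uses Gaussian projections and convex weights. We do not claim that its decoder runs in polynomial time.

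## 1 Introduction

Robust aggregation protects Federated Learning from clients that upload arbitrary vectors, and its cost grows with the model dimension $p$. Projected Dimensionality Reduction (PDR) (Anonymous, 2027; see also Zuo et al., 2026) limits the work in $\mathbb R^p$ to one projection and one weighted sum. Its analysis takes $k=\tilde O(M/\epsilon^2)$ rows, enough to embed the span of the uploads, and shows that a distance-based rule then loses only a factor $\frac{1+\epsilon}{1-\epsilon}$. The resulting bound is proportional to $b$ times the squared honest diameter, so it is at least of order $b\operatorname{tr}\Sigma$, where $\Sigma$ is the honest covariance. Without a sketch, the optimal error is of order $b\|\Sigma\|$ (Diakonikolas et al., 2017; Allouah et al., 2023). We determine how much of this gap can be closed within the PDR interface.

Earlier uses of projection leave this question open. Dong et al. (2019) obtain the optimal error from a sequence of data-dependent sketches. RandEigen (Lee et al., 2025) filters a single sketch of logarithmic size and aims at a dimension-free bound; we return to it in Remark 3.7. Shestakov et al. (2026) let the clients sketch, which is a different interface. Makarychev et al. (2019) preserve clustering costs in a dimension independent of the number of points, but their guarantee concerns sums of distances rather than $\|\Sigma\|$. To our knowledge, no matching bounds were known for weights computed from one sketch.

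The sketched honest covariance has norm about $\lambda+\tau/k$, which suggests an error of $b(\lambda+\tau/k)$. This guess can be too large by a factor $1/b$. A random projection of the honest vectors is nearly symmetric about its mean, however skewed the vectors are, a phenomenon going back to Diaconis and Freedman (1984). Symmetric trimming in the sketch therefore causes little bias. The difficulty is to turn this into weights that are accurate in $\mathbb R^p$, since the sketch may be far from injective on the span of the uploads.

Our contributions, under the assumptions of Section 3.1, are:

- **A rule for every sketch size.** It mixes the means of symmetric slabs. This family is rich enough to contain an accurate point, and narrow enough for a small sketch to find one. The error is at most $Cb\tau\,(1/r+1/\sqrt{rk}+b/k)$.
- **Lower bounds for the whole interface.** They match the rule up to constants for $k\ge b^2r$, and up to $\log(e+br)$ otherwise.
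- **The sketch size for optimal error.** It is $\Theta(B\log(1+r/B))$. A sketch of size proportional to $M$ is needed only when both $B$ and $r$ are proportional to $M$.

## 2 Methodology

We first define the class of rules and then describe ours. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

### 2.1 Problem Setup

**Uploads.** The server receives $g_1,\dots,g_M\in\mathbb R^p$. An unknown set $\mathcal H$ of clients is honest, and the vectors in its complement $\mathcal B$ are arbitrary. Put

$$\bar g=\frac1{|\mathcal H|}\sum_{i\in\mathcal H}g_i,\qquad \Sigma=\frac1{|\mathcal H|}\sum_{i\in\mathcal H}(g_i-\bar g)(g_i-\bar g)^\top .$$

The input $(g_1,\dots,g_M,\mathcal H)$ is *admissible* if $|\mathcal H|\ge M-B$, $\|\Sigma\|\le\lambda$ and $\operatorname{tr}\Sigma\le\tau$.

**Definition 2.1 (One-sketch rule).** A one-sketch rule of size $k$ draws a matrix $P\in\mathbb R^{k\times p}$ and a measurable decoder, independently of the input. The decoder maps $(Pg_1,\dots,Pg_M)$ to $\alpha\in\mathbb R^M$, and the output is $\hat g=\sum_i\alpha_ig_i$. The *minimax error* $\mathcal R_k$ is the infimum of all $E$ for which some such rule satisfies

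$$\Pr\big[\|\hat g-\bar g\|^2\le E\big]\ge0.9\quad\text{on every admissible input.}$$

PDR is a one-sketch rule for every choice of embedding and base aggregator.

### 2.2 Algorithm

A *block* is a $d\times p$ matrix with independent $N(0,1/d)$ entries, where $d=\max\{1,\lfloor k/3\rfloor\}\ge k/5$. The letter $u$ always denotes a unit vector in $\mathbb R^d$. Let $\zeta\sim N(0,I_p/d)$, and define the normalized Gaussian width $\omega(T)=\mathbb E\sup_{x\in T}\langle\zeta,x\rangle$. Call an event *likely* if it fails with probability at most $10^{-3}e^{-d/64}$.

Two known facts replace the subspace embedding. The first uses an argument of Schechtman (2006), and the second follows from Gordon (1988). Both have absolute constants and are derived in Appendix A.

**Lemma 2.2 (Uniform concentration).** *If $P$ is a block and $F:\mathbb R^p\to\mathbb R$ is $L$-Lipschitz, then the random variable $\sup_u|F(P^\top u)-\mathbb EF(\zeta)|$ has $L^d$ norm at most $CL$.*

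**Lemma 2.3 (Lifting).** *If $P$ is a block and $T\subset\mathbb R^p$ is a fixed compact convex set containing $0$, then it is likely that $\|x\|\le4\|Px\|+C\omega(T)$ for all $x\in T$.*

The rule has one parameter $a>0$. Let $\psi(t)=\max\{-a,\min\{a,t\}\}$. Let $\phi$ equal $1$ on $[-3a,3a]$, equal $0$ outside $[-4a,4a]$, and be linear in between.

For a block $P$, let $h(u)$ be the midpoint of the interval of roots of $t\mapsto\sum_i\psi(\langle u,Pg_i\rangle-t)$. This is the estimator of Huber (1964) in direction $u$. As in Lugosi and Mendelson (2021), we combine directional estimates into one vector: the *center* of the block is a minimizer over $\mu\in\mathbb R^d$ of $\sup_u|\langle u,\mu\rangle-h(u)|$.

**Algorithm 1: Slab mixing** (for $k\ge3$)

1. Draw independent blocks $P_0,P_1,P_2$ and compute their centers $\mu_0,\mu_1,\mu_2$.
2. Keep the clients $S=\{i:\|P_0g_i-\mu_0\|\le3a\sqrt d\}$.
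3. Define $\beta_i(u)=\mathbf 1_{i\in S}\,\phi(\langle u,P_1g_i-\mu_1\rangle)$. Let $\mathcal W\subseteq[0,1]^M$ be the convex hull of the vectors $\beta(u)$.
4. Choose $\hat\beta\in\mathcal W$ minimizing $\|\sum_i\beta_i(P_2g_i-\mu_2)\|$.
5. Output $\hat g=\sum_i\hat\beta_ig_i/\sum_i\hat\beta_i$.

For $k\le2$, draw only $P_0$ and take $\hat\beta=\mathbf 1_S$. Ties are broken by any measurable convention, and the rule outputs $g_1$ if $\hat\beta=0$. All blocks are drawn in advance, so stacking them gives a one-sketch rule with at most $k$ rows.

## 3 Theoretical Results

### 3.1 Assumptions

**Assumption 3.1.** We have $B\ge1$ and $b=B/M\le b_0$ for a fixed $b_0<1/2$. The ratio $r=\tau/\lambda$ satisfies $1\le r\le\min\{M,p\}$. A rule may depend on $M,B,p,k,\lambda$ and $\tau$.

The range of $r$ loses no generality, because $\|\Sigma\|\le\operatorname{tr}\Sigma\le\min\{M,p\}\|\Sigma\|$. From now on, $c$ and $C$ denote positive constants that depend at most on $b_0$ and may change between lines.

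### 3.2 Minimax Error Analysis

Define

$$\Psi=\frac Bk\log\Big(1+\frac{\sqrt{rk}}B\Big),\qquad \mathcal E_k=b\lambda(1+\Psi)+\frac{b^2\tau}k .$$

Since $(\log2)\min\{1,x\}\le\log(1+x)\le x$,

$$(\log 2)\,\frac{\min\{B,\sqrt{rk}\}}{k}\le\Psi\le\sqrt{r/k}. \tag{1}$$

**Theorem 3.2 (Upper bound).** *Under Assumption 3.1, let $k\ge1$ and $a^2=C_1\mathcal E_k/b^2$, where $C_1=C_1(b_0)$ is a sufficiently large constant. On every admissible input, slab mixing satisfies $\|\hat g-\bar g\|^2\le C\mathcal E_k$ with probability at least $1-0.1e^{-k/320}$.*

*Proof.* See Appendix B. □

**Theorem 3.3 (Lower bound).** *Under Assumption 3.1, for every $k\ge1$,*

$$\mathcal R_k\ge c\Big(b\lambda(1+\Psi)+\frac{b^2\tau}{k\log(e+br)}\Big).$$

*If $k\ge b^2r$, then $\mathcal R_k\ge c\,\mathcal E_k$.*

*Proof.* See Appendix C. □

By Markov's inequality, the same lower bounds hold for the worst-case mean squared error.

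**Remark 3.4 (Three regimes).** For $B\ge r$, the theorems give the following rates.

| Sketch size | Minimax squared error | Tight up to |
|---|---|---|
| $k\ge r$ | $b\lambda$ | constants |
| $b^2r\le k\le r$ | $b\sqrt{\lambda\tau/k}$ | constants |
| $k<b^2r$ | $b^2\tau/k$ | $\log(e+br)$ |

For any $B$, if $r\ge b^{-2}$, a single row already gives error $O(b^2\tau)$. This is a factor $b$ below the trace-type bound obtained from a full subspace embedding.

### 3.3 Sketch Size and Convergence Analysis

**Corollary 3.5.** *Under Assumption 3.1, fix a sufficiently large constant $A$. The least $k$ with $\mathcal R_k\le Ab\lambda$ is $\Theta(B\log(1+r/B))$, with constants depending only on $A$ and $b_0$.*

With no trace constraint and $p\ge M$, this size is $\Theta(B\log(M/B))$.

**Corollary 3.6.** *Under Assumption 3.1, let the average honest loss $F$ be $L$-smooth and bounded below by $F^\star$. Suppose that honest clients upload exact gradients and that the input is admissible in every round. Run $w^{t+1}=w^t-\hat g^t/L$ with the rule of Theorem 3.2, drawing fresh blocks after each round of uploads. With probability at least $1-Te^{-k/320}$,*

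$$\frac1T\sum_{t=0}^{T-1}\|\nabla F(w^t)\|^2\le\frac{2L(F(w^0)-F^\star)}T+C\mathcal E_k .$$

*Proofs.* See Appendix D. □

**Remark 3.7 (Scope of the lower bound).** Take $b$ constant, $r=M=p$ and $k=O(\log p)$. Theorem 3.3 gives $\mathcal R_k=\Omega(\lambda p/\log^2p)$. RandEigen selects clients from one sketch of this size and averages their original vectors. It therefore cannot have dimension-free error with probability $0.9$ on all inputs with $\|\Sigma\|\le\lambda$. The theorem concerns a single aggregation step. It does not cover adaptive sketches or servers that accumulate information across rounds.

## 4 Conclusion

For $k\ge b^2r$, we have determined the best accuracy of the project-and-reweight interface up to constants. Three questions remain open: whether the logarithmic gap for $k<b^2r$ can be closed, how closely polynomial-time decoders can approach these rates, and what is lost when $\lambda$ and $\tau$ are unknown.

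## A Proofs of Lemmas 2.2 and 2.3

**Lemma 2.2.** For unit vectors $u,u'$, write $P^\top u=X+Y$ and $P^\top u'=X-Y$. Since $u+u'\perp u-u'$, the vectors $X$ and $Y$ are independent, and $Y\sim N(0,\|u-u'\|^2I_p/(4d))$. Given $X$, the difference $F(X+Y)-F(X-Y)$ is an odd, $2L$-Lipschitz function of $Y$. By Gaussian concentration, it is centered and sub-Gaussian with parameter $L\|u-u'\|/\sqrt d$.

The entropy integral of the unit sphere of $\mathbb R^d$ is $O(\sqrt d)$. Dudley's tail inequality (Vershynin, 2018, Theorem 8.1.6) therefore bounds the oscillation of $u\mapsto F(P^\top u)$ by $CL(1+t/\sqrt d)$ with probability at least $1-2e^{-t^2}$. At one fixed $u$, the deviation from $\mathbb EF(\zeta)$ is sub-Gaussian with parameter $L/\sqrt d$. Integrating the tails proves the lemma. □

**Lemma 2.3.** Every $x\in T$ satisfies $\omega(T)\ge\mathbb E\langle\zeta,x\rangle_+=\|x\|/\sqrt{2\pi d}$. This settles the cases $d<450$ and $\omega(T)=0$.

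Otherwise, let $V$ be the set of unit vectors in $T/(4\omega(T))$. If $V$ is empty, convexity gives $\|x\|<4\omega(T)$ on $T$. If not, $\omega(V)\le1/4$, and Gordon's escape theorem states that

$$\Pr\Big[\inf_{x\in V}\|Px\|\le\sqrt{1-1/d}-\omega(V)-t\Big]\le e^{-dt^2/2}.$$

Take $t=1/4$. Since $e^{-d/32}\le10^{-3}e^{-d/64}$, it is likely that $\|Px\|\ge1/4$ on $V$. By convexity, every $x\in T$ with $\|x\|\ge4\omega(T)$ has $x/\|x\|\in V$. □

## B Proof of Theorem 3.2

Translate the input so that $\bar g=0$. The centers and the output translate with it. Write $\operatorname{av}$ for the average over $i\in\mathcal H$. By Cauchy–Schwarz, for all scalars $f_i$ and every unit $e\in\mathbb R^p$,

$$\operatorname{av}|f_i\langle e,g_i\rangle|\le\sqrt{\lambda\operatorname{av}f_i^2},\qquad\text{and hence}\qquad\|\operatorname{av}f_ig_i\|\le\sqrt{\lambda\operatorname{av}f_i^2}. \tag{2}$$

By Markov's inequality, a random variable is likely to be at most $3000$ times its $L^d$ norm. We use fewer than $20$ likely events, some of them conditionally on earlier blocks. Their total failure probability is below $0.1e^{-k/320}$.

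Define

$$\Gamma(x)=\big(\operatorname{av}(|\langle x,g_i\rangle|-a/2)_+^2\big)^{1/2}.$$

This function is convex, even and $\sqrt\lambda$-Lipschitz. With $C_0$ a large absolute constant, put

$$q=\mathbb E\Gamma(\zeta)+C_0\sqrt\lambda,\qquad K=\{x:\Gamma(x)\le q\},\qquad\Delta=ba+\sqrt\lambda\,q/a .$$

The set $K$ is convex and symmetric, and

$$\operatorname{av}\mathbf 1\{|\langle x,g_i\rangle|\ge a\}\le4q^2/a^2\qquad(x\in K). \tag{3}$$

Let $\sigma^2=\lambda+\tau/d$. Then $q\le(1+C_0)\sigma$ and $a^2\ge C_1\sigma^2/5$. So the ratios $\sigma/a$ and $q/a$ can be made as small as needed by choosing $C_1$. Steps 1 to 5 show that $\|\hat g\|\le C\Delta$, and Step 6 shows that $\Delta^2\le C\mathcal E_k$.

**Step 1: The centers are accurate.** For each block $P$, each of the following is likely to hold for all $u$, with absolute constants:

$$P^\top u\in K,\qquad\operatorname{av}\langle u,Pg_i\rangle^2\le C\sigma^2,\qquad|\operatorname{av}\psi(\langle u,Pg_i\rangle)|\le C\sqrt\lambda\,q/a. \tag{4}$$

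The first two follow from Lemma 2.2, applied to $\Gamma$ and to $x\mapsto(x^\top\Sigma x)^{1/2}$. For the third, use $\bar g=0$ to write

$$F(x):=\operatorname{av}\psi(\langle x,g_i\rangle)=\operatorname{av}\big[\psi(\langle x,g_i\rangle)-\langle x,g_i\rangle\big].$$

Only terms with $|\langle x,g_i\rangle|\ge a$ contribute to the derivative of the last expression. By (2) and (3), the derivative along any segment in $K$ is at most $2\sqrt\lambda q/a$ in absolute value. So $F$ is Lipschitz on $K$ with this constant. Extend $F|_K$ to $\mathbb R^p$ with the same constant and take the odd part of the extension. The result agrees with $F$ on $K$ and has Gaussian mean zero. Lemma 2.2 then gives the third bound whenever the first holds.

Fix $\eta\in(0,1/2)$ with $(1-b_0)(1-\eta)^2>b_0+\eta$. Put $t_i=\langle u,Pg_i\rangle$ and $h=h(u)$. The definition of $h$, the bound $|\psi|\le a$ and (4) give

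$$\Big|\frac1M\sum_{i\in\mathcal H}\big[\psi(t_i)-\psi(t_i-h)\big]\Big|\le ba+C\sqrt\lambda\,q/a\le(b_0+\eta)a .$$

All the summands have the same sign. By (4) and Chebyshev's inequality, at least a fraction $1-\eta$ of the honest clients have $|t_i|\le\eta a$. Each of their summands has magnitude at least $\min\{|h|,(1-\eta)a\}$. The left side is thus at least $(1-b_0)(1-\eta)\min\{|h|,(1-\eta)a\}$. The choice of $\eta$ forces $|h|<(1-\eta)a$, and then $|h|\le C\Delta$. Comparing the center with the candidate $\mu=0$ shows that its norm is at most $2\sup_u|h(u)|$. Hence

$$\|\mu_j\|\le\min\{2a,C\Delta\}\qquad(j=0,1,2). \tag{5}$$

**Step 2: Trimming.** By (5), every $i\notin S$ has $\|P_0g_i\|>a\sqrt d$. The triangle inequality in $\mathbb R^d$ then gives

$$\frac1d\sum_{l=1}^d\big(|(P_0g_i)_l|-a/2\big)_+^2>a^2/4 .$$

Each row of $P_0$ lies in $K$, so the honest average of the left side is at most $q^2$. Therefore

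$$\operatorname{av}\mathbf 1\{i\notin S\}\le4q^2/a^2. \tag{6}$$

Every $i\in S$ has $\|P_0g_i\|\le5a\sqrt d$. The chi-square lower tail gives $\Pr[\|P_0x\|\le t\|x\|]\le(\sqrt e\,t)^d$ for $x\neq0$. Consequently $\|g_i\|\mathbf 1\{\|P_0g_i\|\le5a\sqrt d\}$ has $L^d$ norm at most $5a\sqrt{ed}$. By Minkowski's inequality, it is likely that

$$\frac1M\sum_{i\in\mathcal B\cap S}\|g_i\|\le Cba\sqrt d. \tag{7}$$

If $k\le2$, then $d=1$, and (2), (6) and (7) already show that the mean over $S$ has norm at most $C\Delta$. In Steps 3 to 5 we assume $k\ge3$ and condition on $P_0$.

**Step 3: Some mixture is accurate.** Write $W(\beta)=\frac1M\sum_i\beta_ig_i=W_{\mathcal H}(\beta)+W_{\mathcal B}(\beta)$, split by client type.

By (3) to (6), $\beta_i(u)=1$ for all but a fraction $8q^2/a^2$ of the honest clients. Since $W_{\mathcal H}(\beta)=-\frac1M\sum_{i\in\mathcal H}(1-\beta_i)g_i$, inequality (2) and convexity give

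$$\|W_{\mathcal H}(\beta)\|\le\sqrt{8\lambda}\,q/a,\qquad\frac1M\sum_i\beta_i\ge\frac14\qquad(\beta\in\mathcal W). \tag{8}$$

If $\beta_i(u)>0$, then $|\langle u,P_1g_i\rangle|\le6a$. Thus $\langle u,P_1W_{\mathcal B}(\beta(u))\rangle\le6ba$ for every $u$. Let $y^*=P_1W_{\mathcal B}(\beta^*)$ be the point of least norm in the compact convex set $P_1W_{\mathcal B}(\mathcal W)$. If $y^*\neq0$, every point of this set has inner product at least $\|y^*\|$ with $u=y^*/\|y^*\|$. Hence $\|y^*\|\le6ba$.

Every vector $W_{\mathcal B}(\beta)$ with $\beta\in\mathcal W$ lies in

$$Z=\Big\{\frac1M\sum_{i\in\mathcal B\cap S}t_ig_i:\ 0\le t_i\le1\Big\}.$$

This convex set contains $0$, does not depend on $P_1$, and has $\omega(Z)\le Cba$ by (7). Lemma 2.3 gives $\|W_{\mathcal B}(\beta^*)\|\le Cba$. Together with (8), the point $x^*=W(\beta^*)$ satisfies $\|x^*\|\le C\Delta$.

**Step 4: The mixtures have small width.** Define

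$$G(x,x')=\frac1M\sum_{i\in\mathcal H\cap S}\phi(\langle x,g_i\rangle)\langle x',g_i\rangle .$$

Because $\phi$ is $(1/a)$-Lipschitz,

$$\mathbb E_\zeta\sup_u\big|\langle\zeta,W_{\mathcal H}(\beta(u))\rangle-G(P_1^\top u,\zeta)\big|\le\frac{\|\mu_1\|}a\sqrt{\tau/d}\le C\Delta. \tag{9}$$

Fix $x'$. For $x\in K$, the triangle inequality and (3) give

$$\big(\operatorname{av}\mathbf 1\{|\langle x,g_i\rangle|\ge a\}\langle x',g_i\rangle^2\big)^{1/2}\le\Gamma(x')+\frac a2\cdot\frac{2q}a .$$

Since $\phi$ is constant on $(-a,a)$, inequality (2) shows that $G(\cdot,x')$ is Lipschitz on $K$ with constant $\sqrt\lambda(\Gamma(x')+q)/a$.

Let $D(x')$ be the oscillation of $u\mapsto G(P_1^\top u,x')$ if $P_1^\top u\in K$ for all $u$, and let $D(x')=0$ otherwise. Lemma 2.2, applied to a Lipschitz extension, bounds the $L^d(P_1)$ norm of $D(x')$ by $C\sqrt\lambda(\Gamma(x')+q)/a$. By Minkowski's integral inequality and $\mathbb E\Gamma(\zeta)\le q$, it is likely that $\mathbb E_\zeta D(\zeta)\le C\Delta$.

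For any fixed $u$ we have $\mathbb E_\zeta G(P_1^\top u,\zeta)=0$. So $\mathbb E_\zeta\sup_uG(P_1^\top u,\zeta)\le\mathbb E_\zeta D(\zeta)$. Width is additive under Minkowski sums and unchanged by convex hulls. Combining this with (9) and $\omega(Z)\le Cba$ yields

$$\omega(W(\mathcal W))\le C\Delta. \tag{10}$$

**Step 5: The third block finds an accurate mixture.** Condition on $P_0$ and $P_1$. By Lemma 2.2 for a linear function, it is likely that $\|P_2x^*\|\le C\Delta$. The objective in line 4 of the algorithm, divided by $M$, differs from $\|P_2W(\beta)\|$ by at most $\|\mu_2\|\le C\Delta$. Optimality of $\hat\beta$ gives $\|P_2W(\hat\beta)\|\le C\Delta$.

Apply Lemma 2.3 to $T=W(\mathcal W)-x^*$. By (10), $\|W(\hat\beta)-x^*\|\le C\Delta$. Then (8) gives $\|\hat g\|\le4\|W(\hat\beta)\|\le C\Delta$.

**Step 6: Evaluating $\Delta$.** Honest vectors satisfy $\|g_i\|^2\le M\lambda$. A standard normal $\xi$ satisfies $\mathbb E(|\xi|-t)_+^2\le e^{-t^2/2}$ for $t\ge0$. Hence $\mathbb E\Gamma(\zeta)^2\le(\tau/d)\exp(-a^2d/(8M\lambda))$, and

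$$\Delta^2\le C\Big(b^2a^2+\frac{\lambda^2}{a^2}+\frac{\lambda\tau}{da^2}\,e^{-a^2d/(8M\lambda)}\Big).$$

The first term equals $C_1\mathcal E_k$. The second is at most $b\lambda$, because $a^2\ge\lambda/b$. For the third, put $x=\sqrt{rk}/B$ and note that $a^2\ge C_1(M\lambda/k)\log(1+x)$. If $C_1\ge80$, the third term is at most

$$\frac{\tau}{M(1+x)^2\log(1+x)}=b\lambda\,\frac Bk\cdot\frac{x^2}{(1+x)^2\log(1+x)}\le b\lambda\Psi,$$

where we used $x/(1+x)\le\log(1+x)$. Thus $\Delta^2\le C\mathcal E_k$. □

## C Proof of Theorem 3.3

We start with the standard two-point argument (see Karimireddy et al., 2022). Let $B$ clients upload a vector $x$ with $\|x\|^2=\lambda(M-B)/B$, and let the others upload $0$. One admissible honest set consists of all the zeros. Another consists of the $B$ copies of $x$ and $M-2B$ zeros. Their means are at squared distance at least $b\lambda$, so

$$\mathcal R_k\ge b\lambda/4. \tag{11}$$

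### C.1 A family of random inputs

Assume $k\le r/4$. We use $n\le r$ *atoms*

$$\rho(z_j+\theta_jv),\qquad z_j\sim N(0,I_p),\quad v\sim N\big(0,\tfrac\ell kI_p\big).$$

The vectors $z_1,\dots,z_n,v$ are independent of each other and of the labels $(\theta,\theta_*)\in\mathbb R^n\times\mathbb R$. A fixed assignment tells each client to upload one atom or the vector $0$. Zero uploads occur only when $\theta_*=0$. The honest clients are those assigned $0$ or an atom with $\theta_j=\theta_*$.

Let $w_j$ be the fraction of the honest clients that upload atom $j$, with $w=0$ if there are none. Let $\alpha_j$ now denote the total weight that the rule places on atom $j$. Put

$$Q=\|\alpha-w\|^2+\frac\ell k\langle\alpha-w,\theta\rangle^2 .$$

The first term is the cost of distorting the honest weights. The second is the cost of the common shift $v$.

**Lemma C.1.** *Suppose that $|\mathcal H|\ge M-B$ with probability at least $0.99$, and that $\max_jw_j\le\bar w$ on this event. Set $\rho^2=\lambda/(36\bar wp)$. If every function $\alpha$ of the first $k$ coordinates of the atoms satisfies $\Pr[Q\ge Q_0]\ge1/4$, then $\mathcal R_k\ge c\lambda Q_0/\bar w$.*

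*Proof.* Since $n\le p$, the standard bound on the norm of a Gaussian matrix gives $\|\sum_jz_jz_j^\top\|\le36p$ with probability at least $0.99$. The honest second moment about $\rho\theta_*v$ dominates $\Sigma$, so $\Sigma\preceq\rho^2\bar w\sum_jz_jz_j^\top$ when $|\mathcal H|\ge M-B$. On both events $\|\Sigma\|\le\lambda$ and $\operatorname{rank}\Sigma\le r$. The input is thus admissible with probability at least $0.98$.

Fix the matrix $P$ and the decoder. The input law is rotation invariant, so we may assume that the rows of $P$ lie in the span of the first $k$ coordinates. Now

$$\hat g-\bar g=\rho\sum_j(\alpha_j-w_j)(z_j+\theta_jv).$$

Condition on the labels and on the first $k$ coordinates of all the Gaussian vectors. The other $p-k\ge p/2$ coordinates of this sum are then independent $N(0,\rho^2Q)$ variables. So $\|\hat g-\bar g\|^2\ge c\rho^2pQ$ with probability at least $0.99$.

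With probability at least $0.22$, the input is therefore admissible and the squared error is at least $c\lambda Q_0/\bar w$. Averaging over the rule's randomness gives one admissible input on which this error has probability greater than $0.1$. □

Write $v_{[k]}$ for the first $k$ coordinates of $v$. By Markov's inequality, $\|v_{[k]}\|^2\le100\ell$ with probability at least $0.99$. Let $y_j$ be the first $k$ coordinates of $z_j+\theta_jv$, and put

$$L_j=\exp\big(\langle v_{[k]},y_j\rangle-\|v_{[k]}\|^2/2\big).$$

If $\mathbb E_0$ denotes expectation under independent standard Gaussian $y_j$, then $\mathbb E_0L_j^2=\mathbb E_0L_j^{-1}=e^{\|v_{[k]}\|^2}$.

### C.2 The case $k\ge b^2r$

Here $\min\{B,\sqrt{rk}\}\ge br$, so (1) gives $b^2\tau/k\le Cb\lambda\Psi$. By (11), it suffices to prove $\mathcal R_k\ge cb\lambda\Psi$ when $\Psi$ exceeds a large absolute constant. In that case $k\le r/4$ by (1). Set

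$$s=\min\{B,\lfloor\sqrt{rk}\rfloor\},\quad m=\lfloor B/s\rfloor,\quad N=\lfloor\min\{r/s,1/b\}\rfloor,\quad n=sN,$$

$$\gamma=rk/s^2\ge1,\qquad\ell=\tfrac1{400}\log(e\gamma).$$

We have $br/2\le s\le r/2$. It follows that $N\ge2$, $r/4\le n\le r$ and $nm\le M$. Checking the cases $B\le\sqrt{rk}$ and $B>\sqrt{rk}$ gives $s\ell/k\ge\Psi/800$. We may thus assume $s\ell/k\ge4\cdot10^6$.

Assign $m$ clients to each atom and $0$ to the rest. Split the atoms into $s$ groups of size $N$. Independently in each group, give one uniformly random atom the label $1$. All other labels, and $\theta_*$, are $0$. Exactly $sm\le B$ clients are Byzantine, and

$$w=\bar w(\mathbf 1-\theta),\qquad\bar w=\frac m{M-sm}\ge\frac b{2s}.$$

Sparse priors with a logarithmic signal level are familiar from the estimation of linear functionals (Collier et al., 2017; Collier and Dalalyan, 2019). Here we use one to limit the correlation between the weights and the labels.

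Condition on $v$ with $\|v_{[k]}\|^2\le100\ell$. The posterior mean $\pi_j$ of $\theta_j$ is $L_j$ divided by the sum of the likelihood ratios in its group. The observations of a group, say $\{1,\dots,N\}$, have density $\frac1N\sum_{j\le N}L_j$ relative to the standard Gaussian. By symmetry and then convexity of $t\mapsto1/t$,

$$\mathbb E\sum_{j\le N}\pi_j^2=\mathbb E_0\frac{L_1^2}{\sum_{j\le N}L_j}\le\mathbb E_0L_1^2\cdot\mathbb E_0\frac1{L_2+\dots+L_N}\le\frac{e^{2\|v_{[k]}\|^2}}{N-1}.$$

Summing over the groups and using $\ell\le\sqrt\gamma/200$,

$$\mathbb E\|\pi\|^2\le\frac{2s^2}n\sqrt{e\gamma}\le\frac{14k}{\sqrt\gamma}\le\frac k\ell .$$

Write $\alpha=\bar w(\mathbf 1+f)$, so that

$$Q/\bar w^2=\|f+\theta\|^2+\frac\ell k\big(s+\langle f,\theta\rangle\big)^2 .$$

Put $H=10^{-3}s\sqrt{\ell/k}$, which is at least $2\sqrt s$. Since $f$ is a function of the observations,

$$\mathbb E\big[\mathbf 1_{\|f\|\le H}|\langle f,\theta\rangle|\big]\le\mathbb E\Big[\mathbf 1_{\|f\|\le H}\sum_j|f_j|\pi_j\Big]\le H\sqrt{k/\ell}=10^{-3}s .$$

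So with overall probability at least $0.98$, either $\|f\|>H$ or $|\langle f,\theta\rangle|\le s/2$. In the first case $\|f+\theta\|\ge H/2$. In the second, the last term of $Q/\bar w^2$ is at least $s^2\ell/(4k)$. In both cases $Q\ge\bar w^2H^2/4$, and Lemma C.1 gives

$$\mathcal R_k\ge c\lambda\bar w\,s^2\ell/k\ge cb\lambda\Psi .$$

This proves $\mathcal R_k\ge c\,\mathcal E_k$ for $k\ge b^2r$.

### C.3 The case $k<b^2r$: the square-root term

The error $\mathcal R_k$ is nonincreasing in $k$. Applying Section C.2 at the size $\lceil b^2r\rceil\le2b^2r$ gives

$$\mathcal R_k\ge c\lambda. \tag{12}$$

In this section and the next, put $n=\lfloor r\rfloor$ and $\epsilon=b/100$, and spread all $M$ clients as evenly as possible over the atoms. Each atom will be Byzantine with probability at most $\epsilon$. By Markov's inequality, $|\mathcal H|\ge M-B$ with probability at least $0.99$. On this event we may take $\bar w=4/n$, and we have $\|w\|\le2/\sqrt n$ and $\langle w,\theta\rangle=\theta_*$.

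Let the variables $\theta_j+\epsilon$ be independent Bernoulli$(\epsilon)$, and let $\theta_*=-\epsilon$. Set

$$\ell=\frac1{100}\sqrt{\frac k{b^2r}},\qquad H=\frac\epsilon{100}\sqrt{\frac\ell k}.$$

Then $nH^2\ge cb\sqrt{r/k}\ge cb\Psi$. We show that $\mathcal R_k\ge c\lambda nH^2$. By (12), we may assume $H\ge4/\sqrt n$.

Condition on $v$ with $\|v_{[k]}\|^2\le100\ell\le1$. Let $L$ be the likelihood ratio for one atom between the label $1-\epsilon$ and the label $-\epsilon$. Under the latter label, $L$ has mean $1$ and variance $e^{\|v_{[k]}\|^2}-1$. The posterior mean of the label is

$$\frac{\epsilon(1-\epsilon)(L-1)}{1-\epsilon+\epsilon L}.$$

The denominator is also the density of the observation relative to its law under the label $-\epsilon$. The posterior mean therefore has second moment at most $\epsilon^2(e^{\|v_{[k]}\|^2}-1)\le200\epsilon^2\ell$.

Given the observations, the labels are independent and have variance at most $1$. Hence

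$$\mathbb E\big[\mathbf 1_{\|\alpha\|\le H}\langle\alpha,\theta\rangle^2\big]\le H^2(200n\epsilon^2\ell+1)\le2H^2k/\ell=2\cdot10^{-4}\epsilon^2 .$$

With overall probability at least $0.97$, we have $|\mathcal H|\ge M-B$ and either $\|\alpha\|>H$ or $|\langle\alpha,\theta\rangle|\le\epsilon/2$. In the first case $\|\alpha-w\|\ge H/2$. In the second, $|\langle\alpha-w,\theta\rangle|\ge\epsilon/2$. In both cases $Q\ge H^2/4$, and Lemma C.1 gives $\mathcal R_k\ge c\lambda nH^2\ge cb\lambda\Psi$.

### C.4 The case $k<b^2r$: the last term

The next lemma is a version of the Fourier construction for mean-shift contamination (Cai and Jin, 2010; Kotekal and Gao, 2025).

**Lemma C.2.** *There are $\delta\ge c\epsilon/\sqrt{\log(e+n\epsilon)}$ and probability measures $\nu_0,\nu_1$ on $\mathbb R$ with $\nu_J(\{J\delta\})\ge1-\epsilon$ for $J=0,1$, such that the $n$-fold products of the densities $f_J=\nu_J*N(0,1)$ are at total variation distance at most $0.01$.*

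*Proof.* Fix a real Schwartz function $\varphi$ whose Fourier transform equals $1$ on $[-1,1]$. For $\Omega\ge1$, put $\varphi_\Omega(y)=\Omega\varphi(\Omega y)$ and $\delta=\epsilon/(\Omega\|\varphi'\|_1)$. The function $\kappa=\varphi_\Omega(\cdot-\delta)-\varphi_\Omega$ has integral zero and $\|\kappa\|_1\le\epsilon$. Write $[t]$ for the unit mass at $t$, and $\nu$ for the standard Cauchy law. Define

$$\nu_0=(1-\epsilon)([0]+\kappa_+)+\epsilon'\nu,\qquad\nu_1=(1-\epsilon)([\delta]+\kappa_-)+\epsilon'\nu,$$

where $\epsilon'=\epsilon-(1-\epsilon)\|\kappa\|_1/2\ge\epsilon/2$. These are probability measures, and $f_0(y)\ge c\epsilon/(1+y^2)$. The Fourier transform of $f_0-f_1$ is

$$(1-\epsilon)(1-e^{i\delta\xi})\big(1-\hat\varphi(\xi/\Omega)\big)e^{-\xi^2/2}.$$

This function and its derivative vanish on $[-\Omega,\Omega]$ and are bounded by $C\delta(1+\xi^2)e^{-\xi^2/2}$. By Plancherel's theorem,

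$$\chi^2(f_1\|f_0)\le\frac C\epsilon\int(1+y^2)(f_0-f_1)^2\,dy\le C\epsilon e^{-\Omega^2/2}.$$

The distance between the products is at most $\sqrt{n\chi^2/2}$. Taking $\Omega^2$ to be a large multiple of $\log(e+n\epsilon)$ finishes the proof. □

We show that $\mathcal R_k\ge c\lambda n\delta^2/k$. By (12), we may assume that $n\delta^2/k$ exceeds a large constant. Draw $J$ uniformly from $\{0,1\}$, draw the labels $\theta_j$ independently from $\nu_J$, and set $\theta_*=J\delta$ and $\ell=1/200$.

An accurate rule would reveal $J$ to an observer who sees one more coordinate. Let $\tilde v$ be the first $k+1$ coordinates of $v$. With probability at least $0.99$, $\|\tilde v\|\le1$. Given such a $\tilde v$, the first $k+1$ coordinates of $z_j+\theta_jv$ can be simulated from $Y_j\sim f_J$, as $Y_j\tilde v+N(0,I-\tilde v\tilde v^\top)$. By Lemma C.2, every test for $J$ based on $\tilde v$ and these coordinates errs with probability at least $0.49$.

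Write $(x)_{k+1}$ for coordinate $k+1$ of a vector $x$. One such test chooses the $J$ for which $J\delta(v)_{k+1}$ is closest to $(\hat g)_{k+1}/\rho$. So with probability at least $0.49$,

$$\big|(\hat g)_{k+1}/\rho-J\delta(v)_{k+1}\big|\ge\delta|(v)_{k+1}|/2 .$$

Outside an event of probability $0.04$, all of the following hold:

- $|\mathcal H|\ge M-B$;
- $|(v)_{k+1}|\ge c/\sqrt k$;
- $|(\bar g)_{k+1}/\rho-J\delta(v)_{k+1}|=|\sum_jw_j(z_j)_{k+1}|\le20/\sqrt n$;
- $|(\hat g-\bar g)_{k+1}|\le10\rho\sqrt Q$, since this coordinate is conditionally $N(0,\rho^2Q)$.

With probability at least $0.45$, therefore, $10\sqrt Q\ge c\delta/\sqrt k-20/\sqrt n$. Because $n\delta^2/k$ is large, this gives $Q\ge c\delta^2/k$. Lemma C.1 yields

$$\mathcal R_k\ge\frac{c\lambda n\delta^2}k\ge\frac{cb^2\tau}{k\log(e+br)} .$$

Together with (11) and Sections C.2 and C.3, this proves the theorem. □

## D Proofs of Corollaries 3.5 and 3.6

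**Corollary 3.5.** Put $y=r/B$ and $k_*=B\log(1+y)$. Then $k_*\ge(\log2)\min\{B,r\}\ge(\log2)\max\{1,br\}$. For $k=tk_*$,

$$\Psi=\frac{\log\big(1+\sqrt{ty\log(1+y)}\big)}{t\log(1+y)} .$$

If $t\ge1$, the numerator is at most $\log(1+\sqrt t\,y)\le\sqrt t\log(1+y)$. So $\Psi\le1$, and also $b^2\tau/k\le b\lambda/\log2$. By Theorem 3.2, the size $\lceil k_*\rceil$ suffices when $A$ is large.

If $t\le1$, concavity bounds the numerator below by $\sqrt t\log(1+\sqrt{y\log(1+y)})$. This is at least $c\sqrt t\log(1+y)$, as one checks separately for $y\le1$ and $y>1$. Theorem 3.3 then gives $\mathcal R_k\ge cb\lambda/\sqrt t$. Thus $\mathcal R_k\le Ab\lambda$ forces $t\ge c/A^2$. □

**Corollary 3.6.** Apply Theorem 3.2 conditionally on the history and the current uploads, and take a union bound over the rounds. On the resulting event, $\|\hat g^t-\nabla F(w^t)\|^2\le C\mathcal E_k$ for all $t<T$. Smoothness gives

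$$F(w^{t+1})\le F(w^t)-\frac1{2L}\|\nabla F(w^t)\|^2+\frac1{2L}\|\hat g^t-\nabla F(w^t)\|^2 .$$

Summing over $t$ proves the claim. □
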